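# The Exponential Mechanism for Non-Smooth M-Estimation: Poisson Limits and a Negative Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth, strongly convex losses, the error that the exponential mechanism adds to an M-estimator under Gaussian differential privacy is asymptotically normal and asymptotically independent of the sampling error. This suggests that the two variances add. We determine whether they do for ridge-penalized regression with a convex Lipschitz loss that may have a kink. They do when the loss is differentiable. When it has a kink, as in quantile regression, the central limit theorem fails at every fixed privacy budget, and the mechanism converges to a Gibbs measure in an explicit Poisson hyperplane environment. The inverse-Hessian formula remains exact for the mean conditional covariance, and the two errors remain asymptotically independent. Nevertheless, their cross-covariance is negative and of the same order as the mechanism variance. We compute the resulting change in mean squared error and show that it changes sign with the budget. For every sufficiently large fixed budget, the private estimator is eventually more accurate, in every direction, than the estimator it privatizes.

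## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) protects individuals by randomizing what is released about them. Inference from such a release must account for both the sample and the mechanism. The usual approach is to add a privacy variance to the sampling variance.

The exponential mechanism (ExpMech; McSherry and Talwar, 2007) draws a parameter from a Gibbs distribution built from the empirical loss. Gopi et al. (2022) showed that it satisfies Gaussian differential privacy (GDP; Dong et al., 2022) for strongly convex losses, whether or not they are smooth. Chen, Cho and Awan (2026) developed its distribution theory for losses with a Lipschitz Hessian. They proved that the mechanism error is asymptotically normal and asymptotically independent of the sampling error, and they built confidence regions from the sum of the two covariances.

This raises a basic question: *do the two variances actually add?* Asymptotic independence does not settle it. At a fixed budget, the two errors have orders $n^{-1/2}$ and $n^{-1}$. A correlation of order $n^{-1/2}$ is invisible in their joint limit, yet it contributes as much to the risk as the entire mechanism variance. We answer the question for penalized regression, and find that the answer depends on whether the loss has a kink.

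### 1.1 Our Contributions

**A Non-Gaussian Limit.** We derive the limit of the mechanism error at a fixed budget. It is Gaussian if and only if the loss is differentiable. This covers the Huber loss, which Chen, Cho and Awan (2026) could treat only empirically. With a kink, the limit is a Gibbs measure for a random convex function built from a Poisson process and a determinantal process. Normality returns when the budget tends to zero.

**An Exact Covariance Identity.** Although the limiting conditional law is random, its mean cumulant generating function is exactly the Gaussian one of the smooth theory.

**The Cost of Privacy.** We prove that the two errors are asymptotically independent, and we compute the order-$n^{-2}$ difference between the private and non-private mean squared error matrices. For differentiable losses, it equals the variance correction of Chen, Cho and Awan (2026). With a kink, it is positive definite for small budgets and negative definite for large ones.

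### 1.2 Related Literature

**Exponential Mechanism.** Awan et al. (2019) and Chen, Cho and Awan (2026) prove central limit theorems (CLTs) for twice differentiable objectives. Reimherr and Awan (2019) analyze a gradient-based variant and study quantile regression by simulation. Chernozhukov and Hong (2003) obtain Gaussian limits for non-smooth quasi-posteriors at inverse temperature of order $n$. The GDP calibration uses order $n^2$, at which individual kinks become visible.

**Quantile Estimation.** Koenker and Bassett (1978) describe regression quantiles through the observations they interpolate. Knight (2008) studies the limiting law of those observations, and our determinantal law is a penalized analogue. Deliberate smoothing is known to improve quantile estimators at higher order (Falk, 1984; Fernandes et al., 2021). The gain found here comes from a single random draw, with no averaging. We know of no earlier risk expansion of this order for the ExpMech.

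**Disordered Systems and Point Processes.** Our covariance identity is an instance of statistical tilt symmetry (Schulz et al., 1988). The determinantal expectation formulas we use are of the kind in Dereziński et al. (2020). The risk calculation uses integration by parts in the manner of Stein (1981).

### 1.3 Organization

Section 2 gives the setup. Section 3 studies the conditional law of the mechanism, and Section 4 treats joint asymptotics and risk. Section 5 concludes. Proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 M-Estimation

Let $D_n=((x_i,y_i))_{i\le n}$ be an i.i.d. sample from a law $\Pi$ on $\mathbb R^d\times\mathbb R$, with $d$ fixed. For a fixed $\mu>0$, consider the loss
$$
f_\theta(x,y)=\rho(y-x^\top\theta)+\frac\mu2\|\theta\|^2,\qquad\theta\in\mathbb R^d .
$$
Let $F$ and $F_n$ be the population and empirical risks, with minimizers $\theta_0$ and $\hat\theta_n$. The penalty is part of the loss, as in the data analysis of Chen, Cho and Awan (2026). Write
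$$
H=\nabla^2F(\theta_0),\qquad\Sigma_1=H^{-1}\operatorname{Cov}(\nabla f_{\theta_0})H^{-1},\qquad X_n=\sqrt n(\hat\theta_n-\theta_0).
$$

### 2.2 Private M-Estimation via the ExpMech

A mechanism is $\epsilon$-GDP if testing between its outputs on two datasets that differ in one record is at least as hard as testing $N(0,1)$ against $N(\epsilon,1)$. Suppose that the difference between the losses of any two records is $L$-Lipschitz in $\theta$, and put
$$
b=\epsilon^2\mu/L^2 .
$$
By Gopi et al. (2022), a draw $\theta_n^{DP}$ from the density proportional to $\exp\{-bn^2F_n(\theta)\}$ is $\epsilon$-GDP. We write $b_n$ when the budget $\epsilon_n$ varies with $n$.

Define the local objective and the rescaled mechanism error by
$$
V_n(z)=n^2\{F_n(\hat\theta_n+z/n)-F_n(\hat\theta_n)\},\qquad Y_n=n(\theta_n^{DP}-\hat\theta_n).
$$
Let $\mathcal V$ be the set of $\mu$-strongly convex functions $V:\mathbb R^d\to[0,\infty)$ with $V(0)=0$, under locally uniform convergence. For $V\in\mathcal V$, let
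$$
\ell_b(V)=\log\int e^{-bV(z)}\,dz,\qquad\pi_{b,V}(z)=e^{-bV(z)-\ell_b(V)} .
$$
Given the data, $Y_n$ has density $\pi_{b,V_n}$.

## 3 Conditional Asymptotics

### 3.1 Assumptions

The following conditions hold throughout.

**(R1) Loss.** $\rho(r)=\rho_0(r)+a|r|/2$, where $\rho_0$ is convex, Lipschitz and continuously differentiable, and $a\in\{0,1\}$.

**(R2) Design.** $0<\|x\|\le R$ and $\mathbb E[xx^\top]\succ0$.

**(R3) Response.** The conditional density $p(y\mid x)$ is positive, bounded, and absolutely continuous in $y$, and $\mathbb E[(\partial_y\log p(y\mid x))^2]<\infty$.

The Huber loss has $a=0$. The check loss at level $\tau$ has $a=1$ and $\rho_0(r)=(\tau-\frac12)r$. Rescaling the loss leaves the mechanism unchanged, so the size of the kink is only a normalization. One may take $L=2R\operatorname{Lip}(\rho)$. No linear model is assumed.

Let $\Pi_x$ be the law of $x$, and regard $\rho_0''$ as a finite measure. Then $H=H_0+H_1$, where
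$$
H_0=\mu I_d+\mathbb E\Big[xx^\top\!\int p(x^\top\theta_0+c\mid x)\,\rho_0''(dc)\Big],\qquad H_1=\int xx^\top\Lambda(dx),
$$
and $\Lambda(dx)=a\,p(x^\top\theta_0\mid x)\,\Pi_x(dx)$. The matrix $H_1$ is the curvature due to the kink. It is positive definite when $a=1$. For quantile regression, $H_0=\mu I_d$.

### 3.2 The Limit of the Mechanism

Put $\kappa(u,s)=(\operatorname{sgn}(u)s-|u|)_+$. The limit has three independent ingredients.

1. A Poisson process $\mathcal P$ of points $(u,x)\in\mathbb R\times\mathbb R^d$ with intensity $du\,\Lambda(dx)$.
2. A number $J\in\{0,\dots,d\}$ and vectors $\xi_1,\dots,\xi_J$, whose law on $\{J=j\}$ is
$$
\frac{w_{H_0}(\xi_1,\dots,\xi_j)}{j!\,\det H}\,\Lambda^{\otimes j}(d\xi),\qquad w_G(\xi_1,\dots,\xi_j)=\det G\cdot\det(\xi_i^\top G^{-1}\xi_l)_{i,l\le j}.
$$
3. Independent uniform variables $\omega_1,\dots,\omega_d$ on $(0,1)$.

Identity (10) in the Appendix shows that item 2 defines a probability law. Set
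$$
V(z)=\frac12z^\top H_0z+\sum_{i\le J}\big\{(\xi_i^\top z)_+-\omega_i\xi_i^\top z\big\}+W(z),\qquad W(z)=\sum_{(u,x)\in\mathcal P}\kappa(u,x^\top z).\tag{1}
$$
The middle sum represents the observations that $\hat\theta_n$ interpolates. The function $W$ represents those whose residuals are of order $1/n$. Let $Y$ have conditional density $\pi_{b,V}$ given $V$.

**Theorem 1 (Limit of the Conditional Law).** *We have $V_n\xrightarrow{d}V$ in $\mathcal V$. Moreover:*

*(i) If $b_n\to b\in(0,\infty)$, then $(V_n,Y_n)\xrightarrow{d}(V,Y)$.*

*(ii) If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then the total variation distance between the conditional law of $\sqrt{b_n}\,Y_n$ and $N_d(0,H^{-1})$ tends to zero in probability.*

*Proof Sketch.* Near a deterministic point, the kinks of $F_n$ are approximately a Poisson hyperplane process. The difficulty is that $\hat\theta_n$ depends on them. Replacing each $y_i$ by $y_i+x_i^\top t$ barely changes the law of the data when $\|t\|\ll n^{-1/2}$. Because of the penalty, it also adds an exact linear tilt to $F_n$, which can move the minimizer across many kinks. We may therefore average over tilts. A law of large numbers and a change of variables then give (1). ∎

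When $a=0$, we have $V(z)=z^\top Hz/2$, and the Gaussian limit holds without a second derivative. The next result shows that it fails when $a=1$.

**Proposition 2 (Failure of the CLT).** *If $a=1$, there are constants $c,C>0$ such that the density $p_Y$ of $Y$ satisfies, for all large $\|z\|$,*
$$
c\|z\|\le-\log p_Y(z)-\frac b2z^\top H_0z\le C\|z\| .
$$
*In particular, $Y$ is not Gaussian.*

The tails are thus governed by $H_0$ rather than $H$. Even so, the Gaussian formula holds exactly on average.

**Theorem 3 (Exact Covariance Identity).** *For every $b>0$ and $\lambda\in\mathbb R^d$,*
$$
\mathbb E\log\mathbb E\big[e^{\lambda^\top Y}\mid V\big]=\frac{\lambda^\top H^{-1}\lambda}{2b}.
$$
*Consequently, $\mathbb EY=0$ and $\mathbb E\operatorname{Cov}(Y\mid V)=H^{-1}/b$. For fixed $\epsilon$,*
$$
n^2\,\mathbb E\operatorname{Cov}(\theta_n^{DP}\mid D_n)\longrightarrow\frac{L^2}{\mu\epsilon^2}H^{-1}.
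$$

## 4 Joint Asymptotics and the Cost of Privacy

### 4.1 Joint Asymptotics and Confidence Regions

The stacking theorem of Chen, Cho and Awan (2026) requires the conditional law to have a non-random limit. This fails at a fixed budget when $a=1$, since $\pi_{b,V}$ is random. The conclusion of that theorem still holds.

**Theorem 4 (Asymptotic Independence).** *Let $X\sim N_d(0,\Sigma_1)$.*

*(i) If $b_n\to b\in(0,\infty)$, then $(X_n,Y_n)\xrightarrow{d}(X,Y)$ with $X$ and $Y$ independent.*

*(ii) If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then $(X_n,\sqrt{b_n}\,Y_n)\xrightarrow{d}N_d(0,\Sigma_1)\otimes N_d(0,H^{-1})$.*

**Corollary 5 (Asymptotic Confidence Region).** *Suppose that $\Sigma_1\succ0$, that $\epsilon_n$ is bounded, and that $n\epsilon_n\to\infty$. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be symmetric consistent estimators of $\Sigma_1$ and $H^{-1}$. Then*
$$
n(\theta_n^{DP}-\theta_0)^\top\Big(\hat\Sigma_1+\frac{\hat\Sigma_2}{b_nn}\Big)^{-1}(\theta_n^{DP}-\theta_0)\xrightarrow{d}\chi^2_d .
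$$

The region of Chen, Cho and Awan (2026) therefore keeps its asymptotic coverage. When $a=1$, the plug-in Hessian cannot supply the required estimators, because it misses $H_1$.

### 4.2 The Second-Order Risk

**Example (Independence in the limit does not make variances add).** Let $X$ and $Z$ be independent standard normal variables. Take $X_n=X$ and $Y_n=Z-cX/\sqrt n$. The joint limit does not depend on $c$, but
$$
\mathbb E\big(X_n/\sqrt n+Y_n/n\big)^2=\frac1n+\frac{1-2c}{n^2}+O(n^{-3}).
$$

For the ExpMech, the cross term can be computed. For $V\in\mathcal V$, let $A(V)$ be the derivative at $h=0$ of $h\mapsto\arg\min_z\{V(z)-h^\top z\}$, taken to be zero if it does not exist. For the limit (1), define the symmetric matrix
$$
\Gamma(b)=\operatorname{Cov}\big(\ell_b(V),A(V)\big).
$$
Write $\operatorname{MSE}(\tilde\theta)=\mathbb E[(\tilde\theta-\theta_0)(\tilde\theta-\theta_0)^\top]$.

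**Theorem 6 (Cost of Privacy).** *Fix $\epsilon>0$. Then*
$$
n^2\,\mathbb E\big[(\hat\theta_n-\theta_0)(\theta_n^{DP}-\hat\theta_n)^\top\big]\longrightarrow-\frac{\Gamma(b)}b,
$$
$$
n^2\big\{\operatorname{MSE}(\theta_n^{DP})-\operatorname{MSE}(\hat\theta_n)\big\}\longrightarrow\mathcal C(b):=\operatorname{Cov}(Y)-\frac{2\Gamma(b)}b .
$$

*(i) If $a=0$, then $\Gamma(b)=0$ and $\mathcal C(b)=H^{-1}/b$.*

*(ii) If $a=1$, then $\Gamma(b)\succ0$ for every $b>0$, and*
$$
\lim_{b\to0}b\,\mathcal C(b)=H^{-1},\qquad\lim_{b\to\infty}\frac b{\log b}\,\mathcal C(b)=-H^{-1}H_1H^{-1}\prec0 .
$$
*In particular, when $a=1$ there is an $\epsilon_0$ such that, for each $\epsilon>\epsilon_0$, we have $\operatorname{MSE}(\theta_n^{DP})\prec\operatorname{MSE}(\hat\theta_n)$ for all large $n$.*

Part (i) shows that the variance correction in Corollary 5 is exactly the second-order cost of privacy for differentiable losses. Part (ii) shows that for quantile regression it can have the wrong sign. This is consistent with minimax lower bounds for private estimation (Cai et al., 2021), since the comparison is with $\hat\theta_n$ and not with an optimal estimator.

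**Example (A penalized quantile).** Let $d=1$ and $x=1$, and let $\rho$ be the check loss. Then $J$ is Bernoulli with mean $q=p(\theta_0)/(\mu+p(\theta_0))$, and $A(V)=(1-J)/\mu$. Hence
$$
\Gamma(b)=\frac{q(1-q)}\mu\big\{\mathbb E[\ell_b(V)\mid J=0]-\mathbb E[\ell_b(V)\mid J=1]\big\}.
$$
Informally, when $J=1$, one observation holds $\hat\theta_n$ away from where the others would place it. The objective is flatter on the side that the others favor, so the mechanism tends to move in that direction. For large $b$, this correction outweighs the added variance by a logarithmic factor.

## 5 Conclusion and Discussion

For differentiable losses, the sampling and mechanism variances of the ExpMech add to second order. A kink changes this. The fixed-budget CLT fails, the cross-covariance is negative at every fixed budget, and the net cost of privacy becomes negative at large budgets. Asymptotic independence and the mean conditional covariance are unaffected, so neither reveals the change.

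The results have several limitations. The gain is of order $n^{-2}$, and we have not computed the threshold $\epsilon_0$. We assume exact sampling and fixed dimension. The proofs use a fixed quadratic penalty and a continuous response, so they do not cover vanishing regularization or the hinge loss for classification. It would also be interesting to know whether $\mathcal C(b)\preceq H^{-1}/b$ for every $b$, which would mean that the usual correction never understates the cost.

## Appendix: Proofs

Constants $c,C$ may change from line to line and never depend on $n$. We use the convexity lemma (Pollard, 1991): if random convex functions converge pointwise in probability to a finite non-random function, then they converge locally uniformly in probability.

### A.1 Tilts and Shifts

For a finite $\mu$-strongly convex $U$ with convex conjugate $U^*$, define
$$
z_U(h)=\arg\min_z\{U(z)-h^\top z\},\qquad T_hU(z)=U(z_U(h)+z)-U(z_U(h))-h^\top z .
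$$
Then $T_hU\in\mathcal V$, and $z_U=\nabla U^*$ is $1/\mu$-Lipschitz. Both $z_U(h)$ and $T_hU$ are jointly continuous in $(U,h)$, and
$$
z_U(h+h')=z_U(h)+z_{T_hU}(h').\tag{2}
$$

Let $V\in\mathcal V$. Write $m_b(V)$ for the mean of $\pi_{b,V}$, and put $M(V)=\max_{\|z\|\le1}V(z)$. Since $V(z)\ge\mu\|z\|^2/2$, dominated convergence shows that $\ell_b(V)$, the law $\pi_{b,V}$ in total variation, and its moments are continuous in $(b,V)$. We also have
$$
\int\|z\|^2\pi_{b,V}(z)\,dz\le\frac d{b\mu},\qquad-C_b-d\log(1+M(V))\le\ell_b(V)\le C_b.\tag{3}
$$
The first bound follows from $\int z^\top\nabla V\,\pi_{b,V}=d/b$. The lower bound on $\ell_b$ holds because $V\le1$ on the ball of radius $1/(1+M(V))$. A change of variables gives
$$
\ell_b(T_hV)=\log\int e^{-bV(z)+bh^\top z}\,dz-bV^*(h),\qquad\nabla_h\ell_b(T_hV)=b\,m_b(T_hV).\tag{4}
$$
Thus $h\mapsto\ell_b(T_hV)$ is Lipschitz, uniformly in $V$.

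Let $D_n^t$ be the dataset with responses $y_i+x_i^\top t$, and let $S_n=-\sum_ix_i\,\partial_y\log p(y_i\mid x_i)$. The summands of $S_n$ are centered and square integrable.

**Lemma 7.** *Put $h=-n\mu t$.*

*(i) $V_n(D_n^t)=T_hV_n$ and $\hat\theta_n(D_n^t)=\hat\theta_n+t+z_{V_n}(h)/n$.*

*(ii) The laws of $D_n^t$ and $D_n$ are within total variation distance $C\sqrt n\|t\|$. Hence those of $T_hV_n$ and $V_n$ are within $C\|h\|/\sqrt n$.*

*(iii) Let $\phi$ be bounded and measurable, with $t\mapsto\phi(D_n^t)$ Lipschitz uniformly in $D_n$. Then its derivative at $t=0$ exists almost surely and has expectation $\mathbb E[\phi(D_n)S_n^\top]$.*

*Proof.* Part (i) follows from
$$
F_n(\theta;D_n^t)=F_n(\theta-t;D_n)+\mu t^\top(\theta-t)+\mu\|t\|^2/2 .
$$

Condition on the covariates and put $v_t=(x_i^\top t)_{i\le n}$. The joint density $q$ of the responses lies in the Sobolev space $W^{1,1}(\mathbb R^n)$, so $\|q(\cdot-v_t)-q\|_1\le\|v_t^\top\nabla q\|_1$. The expectation of the right side is $\mathbb E|t^\top S_n|\le C\sqrt n\|t\|$. This proves (ii).

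For (iii), Rademacher's theorem, Fubini's theorem and the translation invariance of Lebesgue measure give differentiability at $t=0$ for almost every response vector $y$. Now differentiate the identity
$$
\int\phi(y+v_t)\,q(y)\,dy=\int\phi(y)\,q(y-v_t)\,dy .
$$
This is justified by bounded convergence on the left and by $L^1$ convergence of difference quotients on the right. ∎

### A.2 The Objective Near a Deterministic Point

For deterministic $\theta$ and $\sigma>0$, let $r_i=y_i-x_i^\top\theta$ and
$$
Q_n^{\theta,\sigma}(z)=\sigma^{-2}\{F_n(\theta+\sigma z)-F_n(\theta)-\sigma z^\top\nabla F_n(\theta)\}.
$$
Taylor's formula with $\rho''=\rho_0''+a\delta_0$ gives, almost surely,
$$
Q_n^{\theta,\sigma}(z)=\frac\mu2\|z\|^2+\frac1{n\sigma}\sum_i\int\kappa\Big(\frac{r_i-c}\sigma,\;x_i^\top z\Big)\,\rho''(dc).\tag{5}
$$
Write $U_{n,v}=Q_n^{\theta_0+v/\sqrt n,\;1/n}$ and $U_\infty(z)=z^\top H_0z/2+W(z)$.

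**Lemma 8.** *(i) If $\sigma_n\to0$ and $n\sigma_n\to\infty$, then $Q_n^{\theta_0,\sigma_n}(z)\to z^\top Hz/2$ locally uniformly in probability.*

*(ii) For every $v$, we have $U_{n,v}\xrightarrow{d}U_\infty$. For almost every $(v,v')$, the pair $(U_{n,v},U_{n,v'})$ converges in distribution to two independent copies of $U_\infty$.*

*(iii) Let $\Delta_{n,v}$ be the diameter of the set of subgradients of $U_{n,v}$ on $\{\|z\|\le2\}$. Then $\sup_{n,v}\mathbb Ee^{\Delta_{n,v}}<\infty$.*

*Proof.* The second term of (5) has expectation
$$
\mathbb E\iint\kappa(u,x^\top z)\,p(x^\top\theta+c+\sigma u\mid x)\,du\,\rho''(dc).
$$
We have $\int\kappa(u,s)\,du=s^2/2$. As $\theta\to\theta_0$ and $\sigma\to0$, the contributions of $\rho_0''$ and $a\delta_0$ therefore tend to $z^\top(H_0-\mu I_d)z/2$ and $z^\top H_1z/2$.

The summands in (5) are independent and nonnegative. Each is at most
$$
\frac{R\|z\|}{n\sigma}\,\sup_r\rho''\big([r-\sigma R\|z\|,\;r+\sigma R\|z\|]\big).
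$$
The variance of the sum is at most this bound times its mean. The bound tends to zero when $n\sigma\to\infty$, which proves (i).

For $\sigma=1/n$, the same bound tends to zero with $\rho_0''$ in place of $\rho''$, because $\rho_0''$ is finite and has no atoms. The remaining part of (5) is $a\sum_i\kappa(nr_i,x_i^\top z)$. Suppose $a=1$. On each window $\{|u|\le K\}$, the intensity of the points $(nr_i,x_i)$ converges in total variation to $du\,\Lambda(dx)$. These points therefore converge in total variation to the restriction of $\mathcal P$.

The expected number of observations that lie in the windows of both $v$ and $v'$ is at most
$$
C\,\Pr\big(|x^\top(v-v')|\le2K/\sqrt n\big).
$$
Since $x\ne0$, this tends to zero for almost every $(v,v')$. Observations in disjoint sets of probability $O(1/n)$ form asymptotically independent Poisson processes. This proves (ii).

Finally,
$$
\Delta_{n,v}\le4\mu+R\sum_i\rho''\big([r_i-2R/n,\;r_i+2R/n]\big).
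$$
The summands are independent, nonnegative and bounded, and their total mean is at most $4R\|p\|_\infty\,\rho''(\mathbb R)$. This proves (iii). ∎

Let $\bar z_n(g)$ minimize $v\mapsto nF_n(\theta_0+v/\sqrt n)-g^\top v$. It is $1/\mu$-Lipschitz, with $\bar z_n(0)=X_n$. Lemma 8(i) with $\sigma_n=n^{-1/2}$ gives, locally uniformly in $g$,
$$
\bar z_n(g)=X_n+H^{-1}g+o_p(1),\qquad X_n=-H^{-1}\sqrt n\,\nabla F_n(\theta_0)+o_p(1).\tag{6}
$$
Strong convexity gives $\|X_n\|\le\sqrt n\|\nabla F_n(\theta_0)\|/\mu$. By Hoeffding's inequality, $X_n$ has sub-Gaussian tails, uniformly in $n$.

### A.3 The Limiting Objective

Fix a smooth probability density $\chi$ supported in the unit ball. For measurable $\Phi:\mathcal V\to[0,1]$, put
$$
\mathcal M_\Phi(U)=\int\chi(z_U(h))\,\Phi(T_hU)\,dh .
$$
This is unchanged when an affine function is added to $U$. Only subgradients of $U$ on the unit ball contribute to the integral, so $\mathcal M_\Phi$ is continuous whenever $\Phi$ is.

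**Lemma 9.** *Let $V$ be as in (1), and write $A=A(V)$. Then*
$$
\mathbb E\mathcal M_\Phi(U_\infty)=\det H\cdot\mathbb E\Phi(V),\tag{7}
$$
$$
\mathbb EA=H^{-1},\qquad\operatorname{Cov}(J,A)=-H^{-1}H_1H^{-1}.\tag{8}
$$
*The derivative defining $A$ exists almost surely. As $r\to\infty$, $r^{-2}V(rz)\to z^\top Hz/2$ locally uniformly in probability.*

*Proof.* Let $\Xi$ have linearly independent rows $\xi_1^\top,\dots,\xi_j^\top$. Let the columns of $B$ be an orthonormal basis of $\ker\Xi$. Jacobi's complementary minor identity gives
$$
w_G(\xi)=\det(B^\top GB)\det(\Xi\Xi^\top).\tag{9}
$$
The Fredholm expansion of $\det(I_d+tG^{-1}H_1)$ gives
$$
\sum_{j=0}^d\frac{t^j}{j!}\int w_G\,d\Lambda^{\otimes j}=\det(G+tH_1).\tag{10}
$$

*Proof of (7).* Each point $(u,x)\in\mathcal P$ defines a hyperplane $\{x^\top z=u\}$. Almost surely, these hyperplanes are locally finite, and any that share a point have linearly independent normals.

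Suppose $z$ lies on exactly $j$ of them, with parameters $(u_i,\xi_i)$. The subgradients of $U_\infty$ at $z$ are
$$
h=H_0z+\Xi^\top\omega+\gamma,\qquad\omega\in[0,1]^j,
$$
where $\gamma$ is locally constant along the flat $\{\Xi z=u\}$. The map $(z,\omega)\mapsto h$ is injective because $z=z_{U_\infty}(h)$. Its Jacobian is $\det(B^\top H_0B)\det(\Xi\Xi^\top)^{1/2}$. As the set of hyperplanes varies, the images partition $\mathbb R^d$.

Change variables accordingly in $\mathcal M_\Phi(U_\infty)$, and apply the multivariate Mecke formula (Last and Penrose, 2017). It replaces the expected sum over $j$-element subsets of $\mathcal P$ by $1/j!$ times an integral against $du\,\Lambda^{\otimes j}(d\xi)$, with the remaining points distributed as $\mathcal P$.

By the coarea formula, integrating over $u$ and over the flat amounts to integrating over $z\in\mathbb R^d$ with weight $\det(\Xi\Xi^\top)^{1/2}$. By (9), the total weight is $w_{H_0}(\xi)$. For fixed $(z,\xi,\omega)$, the function $T_hU_\infty$ has the form (1), with Poisson points $(u-x^\top z,x)$. These have the same law as $\mathcal P$. Since $\int\chi=1$, (7) follows.

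*Proof of (8).* Almost surely, $W$ vanishes near $0$ and each $\omega_i$ lies in $(0,1)$. The subgradient condition then gives $z_V(h)=Ah$ for small $h$, with $A=B(B^\top H_0B)^{-1}B^\top$. By (9), for $e\in\mathbb R^d$,
$$
w_{H_0+ee^\top}=w_{H_0}\,(1+e^\top Ae).\tag{11}
$$
Applying (10) with $G=H_0$ and with $G=H_0+ee^\top$ gives
$$
\mathbb E[t^JA]\big/\mathbb E[t^J]=(H_0+tH_1)^{-1}.
$$
Evaluating and differentiating at $t=1$ gives (8).

For the last claim, $r^{-2}W(rz)$ has mean $z^\top H_1z/2$ and variance $O(1/r)$. The middle sum in (1) is at most $dR\|z\|$, so it vanishes under the rescaling. ∎

### A.4 The Objective Near the Minimizer

**Proposition 10.** *(i) Let $\phi\in L^2(\Pi)$ be vector-valued, and let $G_n=n^{-1/2}\sum_i\{\phi(x_i,y_i)-\mathbb E\phi\}$. Then $(G_n,V_n)\xrightarrow{d}(G,V)$, where $G$ is Gaussian and independent of $V$.*

*(ii) $\sup_n\Pr(M(V_n)>s)\le Ce^{-cs}$, and the same bound holds for $V$.*

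*(iii) For every $h$, $T_hV$ has the same law as $V$.*

*Proof.* Write $\mathcal M_n(v)=\mathcal M_\Phi(U_{n,v})$. For $\psi\ge0$, put $\psi_n(v)=\int\psi(v-z/\sqrt n)\chi(z)\,dz$. Up to an affine function, $U_{n,v}$ is a translate of $V_n$. Fubini's theorem and the substitution $h=\sqrt n\,g$ therefore give the pathwise identity
$$
\int\psi(v)\,\mathcal M_n(v)\,dv=\int\Phi(T_{\sqrt ng}V_n)\,\psi_n(\bar z_n(g))\,dg.\tag{12}
$$

*Step 1: A law of large numbers.* Let $\Phi$ be continuous. We have $\mathcal M_n(v)\le C\Delta_{n,v}^d$, so all its moments are bounded uniformly in $n$ and $v$. By Lemma 8(ii) and (7),
$$
\mathbb E\mathcal M_n(v)\to\det H\cdot\mathbb E\Phi(V),\qquad\operatorname{Cov}(\mathcal M_n(v),\mathcal M_n(v'))\to0,
$$
the latter for almost every $(v,v')$. Hence, for continuous compactly supported $\psi$,
$$
\int\psi\,\mathcal M_n\xrightarrow{P}\det H\cdot\mathbb E\Phi(V)\int\psi .
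$$
The integral of $\mathcal M_n$ over any ball is $O_p(1)$. A finite-net argument therefore makes this convergence uniform over bounded sets of translates of $\psi$.

*Step 2: Averaging over tilts.* Let $\varphi$ be a continuous probability density supported in $\{\|g\|\le\delta\}$. Since $X_n$ is tight, Step 1 applies to $\psi(v)=\varphi(H(v-X_n))$, whose integral is $1/\det H$.

By (6), $\psi_n(\bar z_n(g))\to\varphi(g)$ locally uniformly in probability. If $\psi_n(\bar z_n(g))\ne0$, then $g$ is a subgradient of $v\mapsto nF_n(\theta_0+v/\sqrt n)$ on a ball of radius $O_p(1)$. By Lemma 8(i), all such $g$ lie in a ball of radius $O_p(1)$. Thus (12) gives
$$
\int\varphi(g)\,\Phi(T_{\sqrt ng}V_n)\,dg\xrightarrow{P}\mathbb E\Phi(V).\tag{13}
$$

*Step 3: Removing the tilt.* Suppose first that $\phi$ is bounded and Lipschitz, and let $\Psi$ be a bounded Lipschitz test function. For $\|g\|\le\delta$, the shift $t=-g/(\mu\sqrt n)$ changes $G_n$ by at most $C\delta$. By Lemma 7, it changes the law of the data by at most $C\delta$ and turns $V_n$ into $T_{\sqrt ng}V_n$. Therefore
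$$
\mathbb E[\Psi(G_n)\Phi(V_n)]=\mathbb E\Big[\Psi(G_n)\int\varphi(g)\,\Phi(T_{\sqrt ng}V_n)\,dg\Big]+O(\delta).
$$
Use (13) and the CLT, and then let $\delta\to0$. The left side tends to $\mathbb E\Psi(G)\,\mathbb E\Phi(V)$. Bounded Lipschitz functions are dense in $L^2(\Pi)$, and the map $\phi\mapsto G_n$ is an $L^2$ contraction. This proves (i).

*Step 4: Tails.* Take $\Phi=\mathbf 1\{M>s\}$. If $\|z_{U_{n,v}}(h)\|\le1$, then $M(T_hU_{n,v})\le\Delta_{n,v}$. Hence
$$
\mathbb E\mathcal M_n(v)\le C\,\mathbb E\big[\Delta_{n,v}^d\mathbf 1\{\Delta_{n,v}>s\}\big]\le Ce^{-s/2}.
$$
Let $\psi$ be the indicator of the ball of radius $s+1/\mu+1$. When $\|X_n\|\le s$ and $\|g\|\le1$, we have $\psi_n(\bar z_n(g))=1$. Average Lemma 7(ii) over $\|g\|\le\delta\le1$ and use (12) to get
$$
\Pr(M(V_n)>s)\le C\delta+\Pr(\|X_n\|>s)+C\delta^{-d}(1+s)^de^{-s/2}.
$$
Taking $\delta=e^{-s/(4d)}$ proves (ii) for $V_n$. The bound passes to $V$ by weak convergence.

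Part (iii) follows from (i), Lemma 7(ii), and the continuity of $T_h$. ∎

By (3) and part (ii), $\ell_b(V_n)$ and $\ell_b(V)$ have moments of all orders, bounded uniformly in $n$.

### A.5 Proofs of Theorems 1 and 4 and Corollary 5

Apply Proposition 10(i) to $\phi=-H^{-1}\nabla f_{\theta_0}$ and use (6). This gives $(X_n,V_n)\xrightarrow{d}(X,V)$ with independent components. The continuity of $\pi_{b,V}$ in $(b,V)$ proves part (i) of both theorems.

For part (ii), put $r_n=b_n^{-1/2}$, so that $r_n\to\infty$ and $r_n=o(n)$. The conditional density of $\sqrt{b_n}\,Y_n$ is $\pi_{1,\bar V_n}$, where $\bar V_n(z)=r_n^{-2}V_n(r_nz)$. It suffices to show that $\bar V_n(z)\to z^\top Hz/2$ in probability. By passing to subsequences, we may consider two cases.

*Case 1: $r_n\ge c\sqrt n$.* Let $\sigma_n=r_n/n$. Then $\bar V_n=T_{h_n}Q_n^{\theta_0,\sigma_n}$ with $h_n=-\nabla F_n(\theta_0)/\sigma_n=O_p(1)$. Every $T_h$ fixes $z^\top Hz/2$, so Lemma 8(i) gives the claim.

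*Case 2: $r_n=o(\sqrt n)$.* Fix $h$ and $K$. By (2), $z_{V_n}(r_nh)$ is a sum of $\lfloor r_n/K\rfloor$ terms $z_{T_{jKh}V_n}(Kh)$ and a remainder of size $O(K)$. By Lemma 7(ii), each term is within total variation distance $O(r_n/\sqrt n)$ of $z_{V_n}(Kh)$. The terms are bounded by $K\|h\|/\mu$, so
$$
\limsup_n\mathbb E\big\|z_{V_n}(r_nh)/r_n-H^{-1}h\big\|\le\mathbb E\big\|z_V(Kh)/K-H^{-1}h\big\|.
$$
The right side tends to zero as $K\to\infty$, by the last claim of Lemma 9. Thus $\nabla\bar V_n^*(h)\to H^{-1}h$ in $L^1$. Integrating along rays gives $\bar V_n^*(h)\to h^\top H^{-1}h/2$. The convexity lemma and conjugation give the claim.

In this regime the conditional law has a non-random limit in probability, which implies Theorem 4(ii).

For the corollary, write
$$
\sqrt n(\theta_n^{DP}-\theta_0)=X_n+t_n\sqrt{b_n}\,Y_n,\qquad t_n=(b_nn)^{-1/2}.
$$
Pass to a subsequence along which $b_n$ converges and $t_n$ converges in $[0,\infty]$. If the limit of $b_n$ is positive, then $t_n\to0$ and only $X_n$ contributes. Otherwise, divide by $(1+t_n^2)^{1/2}$ and apply Theorem 4(ii). In both cases, Slutsky's theorem gives the $\chi^2_d$ limit. ∎

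### A.6 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* We have $p_Y(z)=\mathbb Ee^{-bV(z)-\ell_b(V)}$. Put $\nu(z)=\int|x^\top z|\,\Lambda(dx)$, which is a norm because $H_1\succ0$.

The event $\{W(z)=0\}$ has probability $e^{-\nu(z)}$. The middle sum in (1) is at most $dR\|z\|$, and $\ell_b(V)\le C_b$. These facts give the upper bound on $-\log p_Y$.

For the lower bound, the Laplace functional of $\mathcal P$ gives
$$
\mathbb Ee^{-2bW(z)}=\exp\Big\{-\int\!\!\int_0^{|x^\top z|}(1-e^{-2bs})\,ds\,\Lambda(dx)\Big\}\le Ce^{-\nu(z)} .
$$
Also, $\mathbb Ee^{-2\ell_b(V)}<\infty$ by (3) and Proposition 10(ii). The middle sum in (1) is nonnegative, so Cauchy–Schwarz gives
$$
p_Y(z)\le C\exp\{-bz^\top H_0z/2-\nu(z)/2\}.
$$
No polynomial lies between $c\|z\|$ and $C\|z\|$ for all large $z$, so $Y$ is not Gaussian. ∎

*Proof of Theorem 3.* By (2) and Proposition 10(iii), the continuous map $h\mapsto\mathbb Ez_V(h)$ is additive, hence linear. By bounded convergence and (8), its derivative at zero is $H^{-1}$. Therefore $\mathbb EV^*(h)=h^\top H^{-1}h/2$. By (4),
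$$
\log\mathbb E[e^{bh^\top Y}\mid V]=\ell_b(T_hV)-\ell_b(V)+bV^*(h).
$$
The first two terms cancel in expectation, again by Proposition 10(iii). Setting $\lambda=bh$ proves the identity.

By (3) and (4), the first two derivatives in $\lambda$ are locally bounded uniformly in $V$, so we may differentiate under the expectation. The last claim follows from Theorem 1, since the covariance of $\pi_{b,V}$ is a bounded continuous function of $V$. ∎

### A.7 Proof of Theorem 6

Write $\ell_n=\ell_b(V_n)$, $m_n=m_b(V_n)$ and $A_n=A(V_n)$. Note that $\|A_n\|\le1/\mu$.

*Step 1: An exact identity.* For fixed $n$, both $\ell_n$ and $\hat\theta_n$ are bounded, because $\rho$ is Lipschitz. By Lemma 7(i) and (4), both are Lipschitz under shifts of the data. Their derivatives at $t=0$ are $-n\mu b\,m_n^\top$ and $I_d-\mu A_n$. Apply Lemma 7(iii) to $\phi=(\ell_n-\mathbb E\ell_n)(\hat\theta_n-\theta_0)$. This gives
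$$
n\,\mathbb E\big[(\hat\theta_n-\theta_0)m_n^\top\big]=-\frac1b\operatorname{Cov}(\ell_n,A_n)-\frac1{b\mu}\operatorname{Cov}\Big(\ell_n,\frac{X_nS_n^\top}{\sqrt n}\Big).\tag{14}
$$
The left side equals $n^2\,\mathbb E[(\hat\theta_n-\theta_0)(\theta_n^{DP}-\hat\theta_n)^\top]$.

*Step 2: The second covariance.* By Proposition 10(i) and (6), the triple $(\ell_n,X_n,S_n/\sqrt n)$ converges jointly, and the limit of $\ell_n$ is independent of the other two. The first two components have bounded moments of all orders, and the third is bounded in $L^2$. Their product is therefore bounded in $L^{3/2}$. Hence the second covariance in (14) tends to zero.

*Step 3: The first covariance.* The functional $A$ is not continuous, so we average it over tilts. Let $\eta$ be either the constant $1$ or the functional $\ell_b$, and set
$$
\Psi(V)=\int\chi(h)\,\eta(T_hV)\,A(T_hV)\,dh=-\int z_V(h)\,\nabla_h\{\chi(h)\,\eta(T_hV)\}^\top dh .
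$$
The second expression is an integration by parts, using $A(T_hV)=\nabla z_V(h)$ for almost every $h$. Together with (4), it shows that $\Psi$ is continuous and that $\|\Psi\|\le C(1+|\ell_b|)$. Hence
$$
\mathbb E\Psi(V_n)\to\mathbb E\Psi(V)=\mathbb E[\eta(V)A(V)],
$$
where the equality is Proposition 10(iii).

Lemma 7(ii) and the uniform $L^2$ bounds give $\mathbb E\Psi(V_n)-\mathbb E[\eta(V_n)A_n]\to0$. Thus $\operatorname{Cov}(\ell_n,A_n)\to\Gamma(b)$, which proves the first limit in the theorem. By Theorems 1 and 3 and by (3), $\mathbb E[Y_nY_n^\top]\to\operatorname{Cov}(Y)$. Expanding the square proves the second limit.

If $a=0$, then $V$ is the non-random function $z^\top Hz/2$, and (i) follows. From now on, let $a=1$ and write $A=A(V)$.

*Step 4: The sign of $\Gamma(b)$.* We use the following domination theorem (Goldman, 2010; Lyons, 2014). If $K_1\preceq K_2$ are trace-class positive contractions, then their determinantal processes can be coupled so that the first is contained in the second.

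The set $\{(\xi_i,\omega_i)\}_{i\le J}$ is the $L$-ensemble with kernel $\xi^\top H_0^{-1}\xi'$ and reference measure $\Lambda(d\xi)\,d\omega$. It is therefore determinantal, with correlation kernel $\xi^\top H^{-1}\xi'$.

Fix $e\ne0$. Let $\tilde{\mathbb E}$ denote expectation after reweighting by a factor proportional to $1+e^\top Ae$. By (11), the set is then determinantal with the smaller kernel $\xi^\top(H+ee^\top)^{-1}\xi'$. The process $\mathcal P$ keeps its law and remains independent of the set.

Couple the two sets by inclusion, using the same $\mathcal P$. By (8), $\tilde{\mathbb E}J<\mathbb EJ$, so the inclusion is strict with positive probability. Deleting a term from the middle sum of (1) strictly increases $\ell_b$. Hence $\tilde{\mathbb E}\ell_b(V)>\mathbb E\ell_b(V)$, which is the statement that $e^\top\Gamma(b)e>0$.

*Step 5: Small $b$.* Put $V^{(b)}(z)=bV(z/\sqrt b)$, so that $\ell_b(V)=\ell_1(V^{(b)})-\frac d2\log b$. By Lemma 9, $V^{(b)}(z)\to z^\top Hz/2$ in probability as $b\to0$. With (3), this gives $b\operatorname{Cov}(Y)\to H^{-1}$.

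The quantity $M(V^{(b)})$ is at most the sum of the values of $V^{(b)}$ on $\{-1,1\}^d$, so its mean is bounded for $b\le1$. By (3), $\ell_1(V^{(b)})$ converges in $L^1$ to a constant. Since $A$ is bounded, $\Gamma(b)\to0$. Therefore $b\,\mathcal C(b)\to H^{-1}$.

*Step 6: Large $b$.* Let $\Xi$ have rows $\xi_1^\top,\dots,\xi_J^\top$. Almost surely, $V(z)$ is at least a positive random multiple of $\|z\|^2+\|\Xi z\|$ everywhere, and at most another such multiple near $0$. Thus $e^{\ell_b(V)}$ has exact order $b^{-J}b^{-(d-J)/2}$, and
$$
\frac{\ell_b(V)}{\log b}\longrightarrow-\frac{d+J}2\qquad\text{almost surely.}
$$
For $b\ge1$, convexity gives $bV(z/b)\le V(z)$, and hence
$$
\ell_1(V)-d\log b\le\ell_b(V)\le\ell_1(V).
$$
By dominated convergence and (8),
$$
\frac{\Gamma(b)}{\log b}\longrightarrow-\frac12\operatorname{Cov}(J,A)=\frac12H^{-1}H_1H^{-1}.
$$
Since $b\operatorname{Cov}(Y)$ is bounded by (3), we conclude that $b\,\mathcal C(b)/\log b\to-H^{-1}H_1H^{-1}$. ∎
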